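# Contrastive Quasimetric Representations Can Collapse under Exact Invariance Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal Metric Distillation (TMD) learns goal-reaching distances from two ingredients: (1) a *contrastive loss*, and (2) three *invariances* of the optimal distance. An idealized operator iteration built from these ingredients converges to the optimal distance. We show that this guarantee does not extend to the training objective, even with unlimited data and capacity. For any two rooms joined by a sufficiently long corridor, with uniformly random data and a discount close to one, we determine the minimizer of the contrastive loss under the invariances. At every batch size it is unique and **one-dimensional**: it records only position along the corridor and distance from the doors. In a family of $n$-cell tree mazes, its greedy policy solves an $O((\log n/n)^{1/3})$ fraction of start–goal pairs, whereas the unconstrained contrastive critic solves every pair optimally. We also show that, for any smooth loss that attracts positives and repels negatives, **every** invariant quasimetric arises from the unique minimizer in some extension of the environment that preserves its optimal distances. Finally, when no action is deterministic and the invariance weight is large, TMD's stop-gradient flow with tabular encoders stays near any prescribed invariant quasimetric from an open set of initializations.

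## 1 Introduction

A temporal distance reduces goal-reaching to a local decision: take the action that leaves the goal closest. One would like to learn such a distance in a way that *(i)* draws long-range information directly from trajectories, and *(ii)* describes optimal behavior even when the trajectories are poor. Contrastive learning provides the first property [2, 3]. Quasimetric learning with local constraints provides the second in deterministic environments [4].

Myers, Zheng, Eysenbach and Levine [1] propose TMD to obtain both. They start from the distance learned by contrastive learning and repeatedly apply operators for the triangle inequality, action invariance and temporal invariance. They prove that this iteration converges to the optimal successor distance. Their algorithm then trains a quasimetric network on the contrastive loss plus $\zeta$ times the invariance penalties, and they prescribe sending $\zeta\to\infty$ in theory.

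How much of the guarantee survives the passage from operators to a loss? Many quasimetrics satisfy the invariances. The operator iteration approaches this set from above and stops at its largest element, which is the optimal distance. The loss leaves the choice of element to the contrastive term.

Our main contribution is to compute that choice exactly in a broad class of mazes (Theorem 1). Take any two rooms, join them by a long enough corridor, and collect data with uniformly random actions. For discounts close to one, the selected distance is proportional to $|f(s)-f(g)|$, where $f$ is the signed distance from one end of the corridor. Two cells in the same room and equally far from its door are at distance zero, however far apart they are. Adding the invariances can therefore turn a critic that is optimal for all goals into one that misses almost all of them (Corollary 2).

Two further results address the natural remedies. The first remedy is to change the contrastive loss. For every smooth loss that attracts positives and repels negatives, and every discount, any invariant quasimetric is selected in a suitable extension of the environment (Theorem 2). The second is to stop gradients through the targets, as TMD does. With tabular encoders, large $\zeta$ and no deterministic actions, training can then be trapped near any invariant quasimetric (Theorem 3). These results are consistent with the operator theorem of [1]. They show that a general guarantee for the learned distance cannot go beyond the invariances themselves without further assumptions.

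## 2 Related Work

Our results connect temporal distance learning with the study of what constrained contrastive objectives discard.

### 2.1 Temporal Distances

Contrastive RL estimates the values of the behavior policy [2], and these values can be normalized into a quasimetric [3]. Quasimetric RL (QRL) recovers shortest paths by *maximizing* distances subject to local constraints [4]. Our description of the optimal distance as the largest feasible quasimetric is that idea in stochastic form.

TMD uses a contrastive loss where QRL uses maximization, together with a Metric Residual Network (MRN) [5]. Bao et al. [7] also combine an MRN, a contrastive loss and a Bellman penalty. The closest earlier observation is by Zheng et al. [6], who report that the action invariance penalty can drive training to the zero representation. The collapse in Theorem 1 is different: it is the unique global optimum, and its loss is strictly below that of both the zero distance and the optimal distance. We know of no earlier determination of this optimum.

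### 2.2 Constrained Contrastive Learning

Restricting a contrastive critic to be Lipschitz links it to optimal transport [8, 9]. METRA uses this link deliberately to retain the directions with the greatest temporal spread [10]. Our optimality certificate is in the spirit of Kantorovich duality, with the added difficulty that the triangle inequality couples all goals. The resulting distance is a close relative of the landmark lower bound used in shortest-path search [11].

Contrastive learners are known to suppress features [12] and to favor static or slow ones [13, 14]. Singh and Aphale [15] find that trained contrastive critics can misorder actions even though the unconstrained population optimum orders them by behavioral value. In our mazes there is no static context, estimation error or limit on dimension, and the optimal distance satisfies every constraint.

## 3 The Constrained Objective

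This section defines the problem obtained when the invariances hold exactly and solves it in two-room mazes. Section 4 treats finite penalties, other losses and stopped gradients.

### 3.1 Notation

We consider a finite controlled Markov process $\mathbf M$ with $n\ge2$ states $\mathcal S$, state–action pairs $\mathcal X$ and dynamics $P(s'\mid x)$. Action sets may depend on the state, and every state is reachable from every other. Fix $\gamma\in(0,1)$ and put $\kappa=-\log\gamma$. With $\tau_g$ the hitting time of $g$, the optimal successor distance is
$$d^*(s,g)=-\log\max_\pi\mathbb E^\pi_s[\gamma^{\tau_g}].$$
A *quasimetric* is a nonnegative function that vanishes on the diagonal and satisfies the triangle inequality.

Data come from a Markov behavior policy $\pi_\beta$ that gives every action positive probability. Write $\mu$ for its stationary law, on states or on state–action pairs. A positive pair $(x,g)\sim p$ consists of $x\sim\mu$ and the state $g$ seen $t\ge1$ steps later, where $t$ has probability $(1-\gamma)\gamma^{t-1}$. A batch contains $N\ge2$ independent positive pairs. The backward contrastive loss of a table $Q:\mathcal X\times\mathcal S\to\mathbb R$ is
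$$\mathcal L_{\rm NCE}(Q)=\mathbb E\Big[Q(x_1,g_1)+\log\sum_{j=1}^Ne^{-Q(x_j,g_1)}\Big].\tag{1}$$
Its unconstrained minimizers are exactly the tables $-\log\frac{p(x,g)}{\mu(x)\mu(g)}+c(g)$ for arbitrary $c$ [16].

### 3.2 Invariant quasimetrics

For a function $d$ on $\mathcal S\times\mathcal S$, define the backup
$$Q_d(x,g)=\kappa-\log\mathbb E_{s'\sim P(\cdot\mid x)}\,e^{-d(s',g)}.$$
Call a quasimetric on $\mathcal S\cup\mathcal X$ *invariant* if it satisfies the two conditions that the TMD loss enforces:
$$d(s,(s,a))=0,\qquad d(x,g)=Q_d(x,g)\quad\text{for all }(s,a),x\in\mathcal X,\ g\in\mathcal S.$$
These conditions can be expressed on states alone. Let
$$\mathcal F=\{\text{quasimetrics }d\text{ on }\mathcal S:\ d(s,g)\le Q_d((s,a),g)\text{ for all }s,a,g\}.$$

**Lemma 1.** *The restrictions of invariant quasimetrics to $\mathcal S\times\mathcal S$ are exactly the elements of $\mathcal F$. The set $\mathcal F$ is compact and convex, and its largest element is $d^*$.*

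Under exact invariance, the TMD objective is therefore
$$\min_{d\in\mathcal F}\ \mathcal L_{\rm NCE}(Q_d).\tag{2}$$
Membership in $\mathcal F$ alone says little. For example, $\mathcal F$ contains every function with zero diagonal and all other values in $[\kappa/2,\kappa]$. Such a function can rank the states other than the goal in any order.

### 3.3 Two-room mazes

A *maze* is a connected simple graph on $n$ cells, with $m\ge3$ actions at each cell. There is one action for each incident edge. The remaining actions, of which there is at least one, leave the agent in place. In a maze, $\pi_\beta$ is always uniformly random, so $\mu$ is uniform. Here $d^*=\kappa\operatorname{dist}$, and $\mathcal F$ consists of the quasimetrics that are at most $\kappa$ on every edge in both directions.

A *two-room maze* consists of disjoint connected graphs $U_1,U_2$, called rooms, and a corridor of $\ell\ge1$ edges joining a door $u_1\in U_1$ to a door $u_2\in U_2$. The rooms are arbitrary, and a room may be a single cell. Let $r$ be the largest distance from a cell of a room to that room's door. For a corridor edge $e$, let $\varepsilon_e$ be the fraction of all cells on the smaller side of $e$. Put
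$$\sigma=\sum_e\varepsilon_e^2,\qquad\Delta=\ell+2r.$$
For two equal rooms that hold most of the cells, $\sigma\approx\ell/4$. Finally, define
$$f(s)=\begin{cases}-\operatorname{dist}(u_1,s)&s\in U_1,\\ \phantom{-}\operatorname{dist}(u_1,s)&s\notin U_1,\end{cases}\qquad d_f(s,g)=\kappa\,|f(s)-f(g)|.$$

### 3.4 Collapse to a single coordinate

**Theorem 1.** *Consider a two-room maze with uniformly random data. Suppose that*
$$\sigma\ge4r\qquad\text{and}\qquad\frac{1-\gamma}{\gamma}\le\frac{\sigma}{50\,mn\Delta^2}.$$
*Then, for every batch size $N\ge2$, the unique solution of (2) is $d_f$.*

The same conclusion holds for the forward and symmetric contrastive losses. Indeed, in a maze the forward loss of $d$ is the backward loss of its transpose, and transposition preserves $\mathcal F$ and $d_f$.

The mechanism is as follows. A random walk takes a long time to change rooms, so the contrastive loss asks for a much greater separation between the rooms than the constraints allow. The loss compares only distances to the same goal. Once the distances between rooms reach their cap, it can gain more contrast only by shrinking distances within rooms. It shrinks them as far as the triangle inequality permits.

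The proof rests on a certificate attached to a single corridor edge.

**Lemma 2.** *Let $e$ be a corridor edge, and let $G:\mathcal S\times\mathcal S\to\mathbb R$ satisfy:*

1. *$G(s,g)>0$ if $s$ and $g$ are on the same side of $e$, and $G(s,g)<0$ otherwise.*
2. *In every row and every column, the off-diagonal entries have negative sum.*

*Then $\sum_{s,g}G(s,g)\,(d-d_f)(s,g)>0$ for every $d\in\mathcal F\setminus\{d_f\}$.*

We express the gradient of the loss at $d_f$ in terms of effective resistances. Resistances add along the corridor, which lets us split the gradient into one certificate for each corridor edge. Proofs are in Appendices A and B.

## 4 Variants of the Objective

### 4.1 Finite Penalties and Policy Extraction

For a quasimetric $d$ on $\mathcal S\cup\mathcal X$, the penalized loss is
$$\mathcal L_\zeta=\mathcal L_{\rm NCE}+\zeta(\mathcal L_{\mathcal I}+\mathcal L_{\mathcal T}).\tag{3}$$
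Here $\mathcal L_{\rm NCE}$ is evaluated on the table $d(x,g)$, and $\mathcal L_{\mathcal I}$ is a positively weighted sum of all the terms $d(s,(s,a))$. The last term is
$$\mathcal L_{\mathcal T}=\mathbb E[e^y-y-1],\qquad y=d(x,g)-\kappa-d(s',g),$$
with $x\sim\mu$, $s'\sim P(\cdot\mid x)$ and an independent goal $g\sim\mu$.

Apart from scaling, this differs from [1] in two ways. We keep the part of the Bregman divergence that depends only on the target, which has no effect when gradients are stopped. We also omit the diagonal batch terms of $\mathcal L_{\mathcal T}$, whose goals depend on the sampled successor and can bias a stochastic backup.

A policy is *greedy* for a table $Q$ if it always chooses a minimizer of $Q((s,\cdot),g)$. Ties may be broken in any way, including with knowledge of the maze.

**Corollary 1.** *Under the hypotheses of Theorem 1, suppose that the maze is bipartite. If $\operatorname{dist}(s,g)\ne|f(s)-f(g)|$, then no greedy policy for $Q_{d_f}$ ever reaches $g$ from $s$. For all sufficiently large $\zeta$, the same holds for every quasimetric whose loss (3) is at most the optimal value of (2). In particular, it holds for every minimizer of (3).*

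### 4.2 Other Contrastive Losses

Call a continuously differentiable function $\Lambda:[0,\infty)^{N\times N}\to\mathbb R$ *contrastive* if, everywhere,
$$\partial_{ii}\Lambda>0\quad\text{and}\quad\partial_{ij}\Lambda<0\ \ (i\ne j).$$
Its population loss is $\mathcal L_\Lambda(Q)=\mathbb E\,\Lambda\big((Q(x_i,g_j))_{i,j}\big)$. This class includes forward, backward and symmetric InfoNCE and binary NCE, at any temperature and with any positive weighting of their terms.

**Theorem 2.** *Fix any process $\mathbf M$ and behavior policy $\pi_\beta$ as in Section 3.1, any $\gamma\in(0,1)$, any contrastive $\Lambda$, and any $\rho\in\mathcal F(\mathbf M)$. There is a process $\mathbf M'$, obtained by adding $n$ states and finitely many actions, and a full-support Markov behavior policy on it, such that:*

1. *Conditioned on choosing an old action, the new behavior policy agrees with $\pi_\beta$.*
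2. *The optimal successor distances between old states are unchanged.*
3. *With stationary data, $\mathcal L_\Lambda(Q_d)$ has a unique minimizer on $\mathcal F(\mathbf M')$, and its restriction to the old states is $\rho$.*

Every element of $\mathcal F(\mathbf M')$ restricts to an element of $\mathcal F(\mathbf M)$. The theorem therefore identifies the set of possible outcomes exactly. The proof is in Appendix C.

### 4.3 Stopping Gradients

TMD does not differentiate $\mathcal L_{\mathcal T}$ through its state encoder, so its updates need not minimize (3). To study them, take tabular encoders $\psi(s),\phi(x)\in\mathbb R^{K\times\mathcal S}$ and the $K$-block MRN head
$$d_{\rm MRN}(v,v')=\frac1K\sum_{k=1}^K\max_{w\in\mathcal S}\,(v_{k,w}-v'_{k,w})_+.$$
Let $d$ be the induced distance on $\mathcal S\cup\mathcal X$. The *TMD flow* is the gradient flow of (3) in $(\phi,\psi)$, with $\psi$ treated as a constant inside $\mathcal L_{\mathcal T}$.

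**Theorem 3.** *Suppose that every state–action pair has at least two possible successors. For every $\rho\in\mathcal F$ and $\xi>0$, there are a number $\zeta_0$ and a nonempty open set of initializations with the following property. Under any continuous schedule $\zeta(t)\ge\zeta_0$, the TMD flow never changes $\psi$, and at all times*
$$|d(s,g)-\rho(s,g)|\le\xi,\qquad|d(x,g)-Q_\rho(x,g)|\le\xi\quad\text{for all }s,x,g.$$

Stochastic transitions leave slack in the triangle inequalities, and because of this slack the state encoder receives no gradient. The proof is in Appendix D.

## 5 Examples

We use Theorem 1 to answer three questions:

1. How much must a maze be changed to cause the collapse?
2. How does the resulting policy compare with plain contrastive RL?
3. Can the condition on the corridor be weakened?

### 5.1 Mazes That Collapse

**Any maze with a dead end attached.** Take any maze with $k\ge2$ cells as $U_2$, choose a door, and let $U_1$ be a single cell. Put $t=\lceil(k^2r)^{1/3}\rceil\le k$ and $\ell=100t$. Then $n=k+\ell\le101k$, and the $50t$ edges nearest the dead end give
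$$\sigma\ge\sum_{j=1}^{50t}\frac{j^2}{n^2}\ge\frac{(50t)^3}{3(101k)^2}\ge4r.$$
So Theorem 1 applies for $\gamma$ close to one. If $r=o(k)$, the added corridor holds a vanishing fraction of the data.

**Corollary 2.** *There are arbitrarily large $n$-cell tree mazes with four actions such that, for uniformly random data, all $\gamma\in[1-n^{-3},1)$ and all $N\ge2$:*

- *Every greedy policy for an unconstrained minimizer of (1) is optimal for all start–goal pairs.*
- *Outside an $O((\log n/n)^{1/3})$ fraction of pairs, every greedy policy for the solution of (2) has success probability zero.*

*Proof.* Attach the dead end above to the root of a complete binary tree of depth $r$. Then $r=O(\log n)$ and $\Delta=O(n^{2/3}\log^{1/3}n)$, so the discount condition holds for large $n$. By Corollary 1, success requires that one of the two cells be outside the binary tree, or that one be an ancestor of the other. There are at most $2\ell n+2(r+1)n$ such pairs.

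An unconstrained minimizer ranks successors $s'$ by $\mathbb E^{\pi_\beta}_{s'}[\gamma^{\tau_g}]$. In a tree, the strong Markov property makes this quantity strictly increase with each step toward $g$. The greedy action is therefore the step toward $g$. ∎

**Two open rooms.** Join two $L\times L$ grids at their corners by a corridor of length $33L$. Then $r<2L$ and $\sigma=(33/4-o(1))L$, so Theorem 1 applies for large $L$ and $\gamma$ close to one. With coordinates measured from the door, each antidiagonal of a room collapses to a point. A greedy policy cannot reach a goal in its own room if doing so requires increasing one coordinate and decreasing the other. Such pairs make up $1/4-o(1)$ of all pairs.

### 5.2 Sharpness of the Corridor Condition

The condition $\sigma\ge4r$ is optimal up to its constant. Consider three arms of length $r$ that meet at one cell, and regard one arm as a dead-end corridor. Then
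$$\sigma=\sum_{j=1}^r\frac{j^2}{(3r+1)^2}\ge\frac r{27}.$$
Permuting the arms preserves problem (2) but can change $d_f$. Hence $d_f$ is not the unique solution for any $\gamma$.

## 6 Discussion

The invariances of TMD bound the learned distance from above by $d^*$. Recovering $d^*$ requires an objective that pushes against this bound, and a contrastive loss need not do so.

This also indicates what a repair must achieve. Let $Q^\beta(x,g)=-\log\mathbb E^{\pi_\beta}[\gamma^{\tau}\mid x]$, where $\tau\ge1$ is the time of the first visit to $g$ after $x$, and let $z(g)=\mathbb E_\mu e^{-Q^\beta(x,g)}$. Then $p(x,g)=\mu(x)\mu(g)e^{-Q^\beta(x,g)}/z(g)$. The loss
$$\mathbb E_p[Q]+\mathbb E_{\mu\otimes\mu}\big[e^{-Q}/z(g)\big]$$
has partial derivatives $\mu(x)\mu(g)(e^{-Q^\beta}-e^{-Q})/z(g)$, so its unconstrained minimizer is $Q^\beta$. Since $Q_d\le Q_{d^*}\le Q^\beta$ on $\mathcal F$, its constrained minimizers have $Q_d=Q_{d^*}$. This is the maximization principle of QRL [4]. The loss lies outside Theorem 2 because it uses the environment-specific normalizer $z$.

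### 6.1 Limitations and Future Work

All results concern population losses in finite environments. Theorem 1 needs a long effective horizon, and Corollaries 1 and 2 concern greedy policies without a cloning term. Theorem 2 allows every discount, but its added states hold most of the data. Theorem 3 gives an open set of bad initializations and does not show that a random initialization reaches it.

We do not analyze the small fixed values of $\zeta$ used in the experiments of [1], and our results do not question the reported performance. It remains open how large $\zeta$ must be for the collapse to appear. It also remains open whether drawing negatives from the same trajectory, as in [13], prevents it.

## References

[1] V. Myers, B. C. Zheng, B. Eysenbach, S. Levine. Offline goal-conditioned reinforcement learning with quasimetric representations. NeurIPS 2025. arXiv:2509.20478.

[2] B. Eysenbach, T. Zhang, S. Levine, R. Salakhutdinov. Contrastive learning as goal-conditioned reinforcement learning. NeurIPS 2022.

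[3] V. Myers, C. Zheng, A. Dragan, S. Levine, B. Eysenbach. Learning temporal distances: contrastive successor features can provide a metric structure for decision-making. ICML 2024.

[4] T. Wang, A. Torralba, P. Isola, A. Zhang. Optimal goal-reaching reinforcement learning via quasimetric learning. ICML 2023.

[5] B. Liu, Y. Feng, Q. Liu, P. Stone. Metric residual networks for sample efficient goal-conditioned reinforcement learning. AAAI 2023.

[6] B. C. Zheng, V. Myers, B. Eysenbach, S. Levine. Multistep quasimetric learning for scalable goal-conditioned reinforcement learning. arXiv:2511.07730.

[7] E. Bao, X. Lei, J. Chen, X. Zhang, D. Wang. NFTR: from provable mode-averaging to geodesic subgoal selection in offline goal-conditioned RL. arXiv:2607.07855.

[8] S. Ozair, C. Lynch, Y. Bengio, A. van den Oord, S. Levine, P. Sermanet. Wasserstein dependency measure for representation learning. NeurIPS 2019.

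[9] J. Birrell, P. Dupuis, M. Katsoulakis, Y. Pantazis, L. Rey-Bellet. $(f,\Gamma)$-divergences: interpolating between $f$-divergences and integral probability metrics. JMLR 2022.

[10] S. Park, O. Rybkin, S. Levine. METRA: scalable unsupervised RL with metric-aware abstraction. ICLR 2024.

[11] A. Goldberg, C. Harrelson. Computing the shortest path: A\* search meets graph theory. SODA 2005.

[12] J. Robinson et al. Can contrastive learning avoid shortcut solutions? NeurIPS 2021.

[13] A. Ziarko, M. Bortkiewicz, M. Zawalski, B. Eysenbach, P. Miłoś. Contrastive representations for temporal reasoning. NeurIPS 2025.

[14] P. Gulati, I. Nemenman. Contrast encodes inductive bias: separating slow noise from dynamics in predictive representation learning. arXiv:2606.07770.

[15] A. Singh, S. Aphale. Goal retrieval versus action-value ordering: contrastive critics under best-of-$K$ selection. arXiv:2607.27422.

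[16] Z. Ma, M. Collins. Noise contrastive estimation and negative sampling for conditional models: consistency and statistical efficiency. EMNLP 2018.

[17] D. Klein, M. Randić. Resistance distance. Journal of Mathematical Chemistry 12, 1993.

## A Invariant Quasimetrics

The backup $d\mapsto Q_d$ is monotone and concave, and it commutes with adding a constant. In particular, it is 1-Lipschitz in the supremum norm.

**Proof of Lemma 1.** If $d$ is invariant, the triangle inequality through $(s,a)$ gives $d(s,g)\le Q_d((s,a),g)$.

Conversely, take $d\in\mathcal F$ and set $d(x,g)=Q_d(x,g)$. By the properties of the backup, $d(y,w)\le d(y,g)+d(g,w)$ for all $y\in\mathcal S\cup\mathcal X$ and $g,w\in\mathcal S$. Define the Fréchet extension
$$\tilde d(y,y')=\max_{w\in\mathcal S}\big(d(y,w)-d(y',w)\big)_+.$$
This is a quasimetric. It satisfies $\tilde d(y,g)=d(y,g)$, with the maximum attained at $w=g$. It also satisfies $\tilde d(s,(s,a))=0$, by the definition of $\mathcal F$. So it is invariant.

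The set $\mathcal F$ is closed, and it is convex because the backup is concave. Suppose that
$$u\ge0,\qquad u(g)=1,\qquad u(s)\ge\gamma\,\mathbb E[u(s')\mid s,a]\ \text{ for all }s,a.\tag{4}$$
Under any policy, $\gamma^tu(s_t)$ is then a nonnegative supermartingale, so optional stopping gives $u\ge e^{-d^*(\cdot,g)}$. Taking $u=e^{-d(\cdot,g)}$ shows that $d\le d^*$ for every $d\in\mathcal F$. In particular, $\mathcal F$ is bounded.

Finally, $d^*\in\mathcal F$. Following an optimal policy to a waypoint and then one to the goal proves the triangle inequality. Taking action $a$ and then acting optimally proves $d^*(s,g)\le Q_{d^*}((s,a),g)$. ∎

## B Analysis of Two-Room Mazes

### B.1 The certificate

**Proof of Lemma 2.** Let $z_s$ be the endpoint of $e$ on the side of $s$, and let $h(s)=\operatorname{dist}(s,z_s)$. Then
$$d_f(s,g)=\begin{cases}\kappa|h(s)-h(g)|&\text{on the same side},\\ \kappa(h(s)+1+h(g))&\text{on opposite sides}.\end{cases}$$
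For $d\in\mathcal F$, put $\delta=d_f-d$ and
$$\alpha(s)=\kappa h(s)-d(s,z_s)\ge0,\qquad\beta(g)=\kappa h(g)-d(z_g,g)\ge0.$$

If $s$ and $g$ are on opposite sides, then $d(s,g)\le d(s,z_s)+\kappa+d(z_g,g)$. Hence $\delta(s,g)\ge\alpha(s)+\beta(g)$.

If they are on the same side, with common endpoint $z$, then
$$d(s,g)\ge d(z,g)-d(z,s)\ge\kappa(h(g)-h(s))-\beta(g),$$
$$d(s,g)\ge d(s,z)-d(g,z)\ge\kappa(h(s)-h(g))-\alpha(s).$$
Hence $\delta(s,g)\le\alpha(s)+\beta(g)$.

Since $\delta$ vanishes on the diagonal, conditions 1 and 2 give
$$\sum_{s,g}G(s,g)\delta(s,g)\le\sum_s\alpha(s)\sum_{g\ne s}G(s,g)+\sum_g\beta(g)\sum_{s\ne g}G(s,g)\le0.$$
Equality in the second step forces $\alpha=\beta=0$. Equality in the first step then forces $\delta=0$, because no entry of $G$ is zero. ∎

### B.2 The gradient

We use the following standard facts about a connected graph with Laplacian $\mathsf L$ [17]. The effective resistance
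$$\Omega(s,g)=\mathsf L^+_{ss}+\mathsf L^+_{gg}-2\mathsf L^+_{sg}$$
is a metric bounded by the graph distance. It equals one across a bridge, and it adds across a cut vertex. With $J=I-\mathbf 1\mathbf 1^\top/n$, the definition gives $\mathsf L^+=-\frac12J\Omega J$.

The behavior chain has the symmetric transition matrix $P_\beta=I-\mathsf L/m$. Put
$$\theta=\frac{1-\gamma}\gamma,\qquad T=mn\Delta,\qquad Z=n(I-P_\beta)^+=-\frac{mn}2J\Omega J,\qquad D(s,g)=|f(s)-f(g)|.$$
Bounds on matrices are entrywise unless written with $\preceq$. The diameter is at most $\Delta$, so $|Z|\le T$. For a matrix $A$, write $\bar A(s,g)=\frac1n\sum_tA(t,g)$.

**Lemma 3.** *Suppose that $\theta\Delta\le1$. The gradient of $d\mapsto\mathcal L_{\rm NCE}(Q_d)$ at $d_f$ is a positive multiple of a matrix*
$$G=Z+D-\bar D-E_1+E_2.$$
*The columns of $G$ and the rows of $E_1$ sum to zero. Moreover, $|E_1|\le\theta T^2$ and $|E_2|\le9\theta\Delta T$.*

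*Proof.* Let $s_j$ be the successor of $x_j$. Then $Q_d(x_j,g)=\kappa+d(s_j,g)$, and the constant $\kappa$ cancels in (1). The goal $g=g_1$ is uniform. Given $g$, the cells $s_1,\dots,s_N$ are independent. All but $s_1$ are uniform, and $s_1$ has law $R(\cdot,g)/n$, where
$$R=n(1-\gamma)(I-\gamma P_\beta)^{-1}.$$

Let $\lambda_i$ be the positive eigenvalues of $I-P_\beta$, with orthonormal eigenvectors $\varphi_i$. Then
$$R-\mathbf 1\mathbf 1^\top=n\sum_i\frac\theta{\theta+\lambda_i}\varphi_i\varphi_i^\top=\theta(Z-E_1),\qquad E_1=n\sum_i\frac\theta{\lambda_i(\theta+\lambda_i)}\varphi_i\varphi_i^\top.$$
Each $1/\lambda_i$ is at most $\operatorname{tr}(Z)/n\le T$. Thus $0\preceq E_1\preceq\theta TZ$ and $0\preceq R-\mathbf 1\mathbf 1^\top\preceq\theta Z$. The entries of a positive semidefinite matrix are bounded in absolute value by its largest diagonal entry, so
$$|E_1|\le\theta T^2,\qquad|R(s,g)-1|\le\theta T.$$
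Also $E_1\mathbf 1=0$.

Fix $g$, and abbreviate $R_s=R(s,g)$ and $w_s=e^{-d_f(s,g)}=(1+\theta)^{-D(s,g)}$. The derivative of the loss conditional on $g$, in a direction $h$, is
$$\mathbb E\Big[h(s_1)-\frac{\sum_jw_{s_j}h(s_j)}{\sum_jw_{s_j}}\Big]=(N-1)\,\mathbb E\Big[\frac{w_{s_2}\,(h(s_1)-h(s_2))}{\sum_jw_{s_j}}\Big].$$
Define the symmetric kernel $c(s,t)=\mathbb E\big[N/(w_s+w_t+\sum_{j\ge3}w_{s_j})\big]$. Collecting the coefficient of $h(s)$ shows that the gradient is $\frac{(N-1)\theta}{Nn^2}G$, where
$$\theta\,G(s,g)=\frac1n\sum_tc(s,t)\,(R_sw_t-R_tw_s).\tag{5}$$
The summand is antisymmetric in $(s,t)$, so the columns of $G$ sum to zero.

Put $v_s=1-w_s$. Since $D$ takes integer values in $[0,\Delta]$ and $\theta\Delta\le1$,
$$0\le v_s\le\theta\Delta,\qquad0\le\theta D(s,g)-v_s\le\theta^2\Delta^2,\qquad1\le c(s,t)\le1+2\theta\Delta.$$
We have $|R_sw_t-R_tw_s|\le2\theta T+\theta\Delta\le3\theta T$. Replacing $c$ by $1$ therefore changes (5) by at most $6\theta^2\Delta T$. Next,
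$$R_sw_t-R_tw_s=(R_s-R_t)+(v_s-v_t)+(R_t-1)v_s-(R_s-1)v_t.$$
Dropping the last two terms costs at most $2\theta^2\Delta T$. Replacing $v$ by $\theta D(\cdot,g)$ costs at most $\theta^2\Delta T$. What remains, averaged over $t$, is
$$R_s-1+\theta(D-\bar D)(s,g)=\theta(Z-E_1+D-\bar D)(s,g).$$
Dividing by $\theta$ proves the lemma. ∎

### B.3 Splitting the gradient along the corridor

**Proof of Theorem 1.** The function $f$ changes by at most one along an edge, so $d_f\in\mathcal F$. Since $\sigma\le\Delta$, the discount condition gives $\theta\Delta\le1$, and Lemma 3 applies.

*Step 1: one matrix for each corridor edge.* Let $I_e(s,g)$ be $1$ if $e$ separates $s$ from $g$, and $0$ otherwise. Then
$$\Omega=\sum_eI_e+\Omega_0,\qquad D=\sum_eI_e+D_0,$$
where $\Omega_0$ is the effective resistance after the corridor is contracted to a point. Both $\Omega_0$ and $D_0$ take values in $[0,2r]$. Define
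$$B_e=-\frac{mn}2JI_eJ+I_e-\bar I_e.$$
Its columns sum to zero. We have $-\frac12JI_eJ=\chi\chi^\top$, where $\chi$ is the centered indicator of one side of $e$. Let $a$ be the fraction of cells on the side of $s$, and let $b=1-a$. Then
$$B_e(s,g)=\begin{cases}\phantom{-}b\,(mnb-1)&\text{if }g\text{ is on the same side},\\-b\,(mna-1)&\text{otherwise}.\end{cases}$$
The off-diagonal entries of row $s$ sum to
$$(na-1)\,b\,(mnb-1)-nb^2(mna-1)=-b\,\big((m-1)nb+na-1\big).$$
Those of column $s$ sum to $-B_e(s,s)$. Now $na,nb\ge1$ and $a,b\ge\varepsilon_e$. Hence $B_e$ satisfies every inequality in conditions 1 and 2 of Lemma 2 with margin at least $(m-1)n\varepsilon_e^2$.

*Step 2: the remainder.* With $Z_0=-\frac{mn}2J\Omega_0J$, put
$$E=G-\sum_eB_e=Z_0+D_0-\bar D_0-E_1+E_2.$$
The matrix $Z_0$ has zero row sums and satisfies $|Z_0|\le2mnr$. Its diagonal is nonnegative, by the triangle inequality for $\Omega_0$:
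$$Z_0(s,s)=\frac m{2n}\sum_{t,t'}\big(\Omega_0(t,s)+\Omega_0(s,t')-\Omega_0(t,t')\big)\ge0.$$
Let $\Gamma=2(mn+1)r+4\theta T^2$. Since $9n\Delta\le3T$, we obtain three bounds.

- Every entry of $E$ has absolute value at most $\Gamma$.
- The off-diagonal entries of a row of $E$ sum to at most $2nr+\theta T^2+9n\theta\Delta T\le\Gamma$.
- The columns of $E$ sum to zero, so the off-diagonal entries of a column sum to at most $\Gamma$.

The two hypotheses of the theorem, together with $mn\ge6$ and $m\ge3$, give
$$\Gamma\le\frac7{12}mn\sigma+\frac2{25}mn\sigma<\frac23mn\sigma\le(m-1)n\sigma.$$

*Step 3: conclusion.* Set $G_e=B_e+(\varepsilon_e^2/\sigma)E$, so that $G=\sum_eG_e$. Since $\varepsilon_e^2\Gamma/\sigma<(m-1)n\varepsilon_e^2$, each $G_e$ satisfies the conditions of Lemma 2 for the edge $e$. Therefore $\langle G,d-d_f\rangle>0$ for every $d\in\mathcal F\setminus\{d_f\}$.

In a maze, $Q_d$ is affine in $d$, so $\mathcal L_{\rm NCE}(Q_d)$ is convex in $d$. It follows that $\mathcal L_{\rm NCE}(Q_d)>\mathcal L_{\rm NCE}(Q_{d_f})$ for every such $d$. ∎

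### B.4 Greedy policies

**Proof of Corollary 1.** In a bipartite maze, every move changes $f$ by exactly one. It therefore changes $|f(s)-f(g)|$ by exactly one. Let $Q$ be any table with $\|Q-Q_{d_f}\|_\infty<\kappa/2$. Under $Q$, waiting is strictly better than a move that increases $|f(s)-f(g)|$. So every move of a greedy policy decreases this quantity. If the policy reaches $g$, it does so along a path of length $|f(s)-f(g)|$, which forces $\operatorname{dist}(s,g)=|f(s)-f(g)|$.

It remains to show that, for large $\zeta$, the quasimetrics in the statement have tables within $\kappa/2$ of $Q_{d_f}$. Take any $\zeta_i\to\infty$ and any $d_i$ with $\mathcal L_{\zeta_i}(d_i)\le\mathcal L_{\rm NCE}(Q_{d_f})$. All three terms of (3) are nonnegative, so both penalties tend to zero. Thus
$$d_i(s,(s,a))\to0,\qquad d_i(x,g)-\kappa-d_i(s',g)\to0.$$
The triangle inequality gives $d_i(s,s')\le\kappa+o(1)$ on edges, so the restrictions of $d_i$ to states are bounded. Every limit point lies in $\mathcal F$ and has contrastive loss at most that of $d_f$. By Theorem 1, it equals $d_f$. Hence $d_i(x,g)\to Q_{d_f}(x,g)$. The sequences were arbitrary, so the claim follows. ∎

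## C Realizing an Arbitrary Invariant Quasimetric

**Proof of Theorem 2.** We add a copy $\bar s$ of each state $s$. Repulsion between the copies will impose the lower bound $d\ge\rho$ on the old states, and attraction between old states will make this bound tight.

*Step 1: the environment.* Let $C=\max d^*\ge\kappa$. For a state $y$ of $\mathbf M'$, let $y^\circ$ be the corresponding old state. Put $b(y)=C$ if $y$ is new and $b(y)=0$ otherwise. Define
$$\hat\rho(y,y')=b(y)+\rho(y^\circ,y'^\circ)+b(y')\quad(y\ne y'),\qquad\hat\rho(y,y)=0.$$
This is a quasimetric that extends $\rho$ and is bounded by $3C$.

Call a pair $(y,y')$ *linked* if $y\ne y'$ and at least one of the two states is new. Add a wait action at every state. For each linked pair, add a *jump* action at $y$ that moves to $y'$ with probability $q_{yy'}$ and otherwise stays at $y$. Choose $q_{yy'}\in(0,1]$ so that
$$\frac{\gamma q_{yy'}}{1-\gamma+\gamma q_{yy'}}=e^{-\hat\rho(y,y')}.$$
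This is possible because the right side is at most $\gamma$.

Wait actions impose no constraint in the definition of $\mathcal F(\mathbf M')$. The constraint for a jump rearranges to
$$d(y,g)\le\hat\rho(y,y')+d(y',g).\tag{6}$$
The quasimetric $\hat\rho$ satisfies (6). It also satisfies the constraints for old actions, because $\hat\rho(\cdot,g)=\rho(\cdot,g^\circ)+b(g)$ on old states. Thus $\hat\rho\in\mathcal F(\mathbf M')$. Taking $g=y'$ in (6) shows that
$$d\le\hat\rho\ \text{ on linked pairs, for every }d\in\mathcal F(\mathbf M').\tag{7}$$

For claim 2, fix an old goal $g$. Let $u=e^{-d^*(\cdot,g)}$ on old states and $u=e^{-C}$ on new states. This function satisfies (4) for old actions and waits. For a jump, (4) reads $u(y)\ge e^{-\hat\rho(y,y')}u(y')$, which holds because $e^{-C}\le u\le1$ and $\hat\rho(y,y')\ge C$. So the optimal distances between old states do not decrease. Adding actions cannot increase them.

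*Step 2: the data.* Let $\nu$ be the stationary state law of $\pi_\beta$ in $\mathbf M$. For $t\in(0,\frac12]$, put $\mu(s)=t\nu(s)$ and $\mu(\bar s)=(1-t)/n$. Define two policies.

- The policy $\pi_0$ waits at new states. At old states, it waits with probability $\frac12$ and otherwise follows $\pi_\beta$.
- The policy $\pi_1$ selects the jump from $y$ to $y'$ with probability $c_0/(\mu(y)q_{yy'})$ and otherwise waits. Here $c_0>0$ is small enough for this to define a policy.

Both preserve $\mu$. For $\pi_1$, this holds because every linked pair carries flow $c_0$ in each direction. For $0<\eta<1$, the policy $\pi_\eta=(1-\eta)\pi_0+\eta\pi_1$ has full support, has stationary law $\mu$, and satisfies claim 1. For $0\le\eta<1$, let $L^\eta(d)$ denote $\mathcal L_\Lambda(Q_d)$ for data drawn from $\pi_\eta$ with state law $\mu$.

*Step 3: the loss at $\eta=0$.* The derivative of $\mathcal L_\Lambda$ with respect to a table entry is
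$$p(x,g)A(x,g)-\mu(x)\mu(g)B(x,g),$$
where
$$A=\sum_i\mathbb E[\partial_{ii}\Lambda\mid x_i=x,\,g_i=g],\qquad B=-\sum_{i\ne j}\mathbb E[\partial_{ij}\Lambda\mid x_i=x,\,g_j=g].$$
The first term is absent when $p(x,g)=0$. All tables $Q_d$ with $d\in\mathcal F(\mathbf M')$, and their convex combinations, have entries in $[\kappa,\kappa+3C]$. By compactness, $A$ and $B$ lie between positive constants that do not depend on $t$.

Consider only those $x$ that $\pi_0$ uses, and call $x$ old or new according to its state. Ignore the entries $((\bar s,\text{wait}),\bar s)$, which equal $\kappa$ for every $d$. There are constants $c_1,C_1>0$ such that the following hold for all small $t$.

- If $x$ and $g$ are both old, the derivative lies in $[c_1t,C_1t]$. Indeed, $p(x,g)$ is a fixed positive multiple of $t$, while $\mu(x)\mu(g)=O(t^2)$.
- If exactly one is new, then $p(x,g)=0$ and the derivative is at most $-c_1t$.
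- If both are new, then $p(x,g)=0$ and the derivative is at most $-c_1$.

Take $d\in\mathcal F(\mathbf M')$. Put $Y=Q_d-Q_{\hat\rho}$ and $\omega=\max_{s\ne g}(\hat\rho-d)(\bar s,\bar g)\ge0$. By (7), $Y\le0$ in the second and third cases. For distinct old states $s$ and $g$,
$$d(s,g)\ge d(\bar s,\bar g)-d(\bar s,s)-d(g,\bar g)\ge\rho(s,g)-\omega.$$
In the first case, therefore, $Y\ge-\omega$ and so $Y\ge|Y|-2\omega$. Let $n_0$ be the number of entries in that case. The mean value theorem on the segment between the two tables gives
$$L^0(d)-L^0(\hat\rho)\ge c_1t\sum_{\text{not both new}}|Y|+c_1\sum_{\text{both new}}|Y|-2C_1n_0t\,\omega.$$
The second sum is at least $\omega$. Fix $t\le\frac12$ small enough that also $2C_1n_0t\le c_1/2$. Then
$$L^0(d)-L^0(\hat\rho)\ge c_1t\sum|Y|\ge c_1t\,\|d-\hat\rho\|_\infty.\tag{8}$$
The last step uses $Y((y,\text{wait}),g)=(d-\hat\rho)(y,g)$.

*Step 4: full coverage.* The loss $L^\eta$ is a finite sum over batches. Each term is a probability that is continuous in $\eta$, multiplied by a fixed Lipschitz function of $d\in\mathcal F(\mathbf M')$. So the Lipschitz constant of $L^\eta-L^0$ tends to zero as $\eta\to0$. Choose $\eta>0$ for which it is below $c_1t$. By (8), $\hat\rho$ is the unique minimizer of $L^\eta$. ∎

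## D The Stop-Gradient Flow

**Proof of Theorem 3.** Let $\rho_0(s,g)=\frac\kappa2\mathbf 1[s\ne g]$. Choose $\lambda\in(0,1)$ small enough that $\rho'=(1-\lambda)\rho+\lambda\rho_0$ is within $\xi/2$ of $\rho$. The following inequalities hold strictly for $\rho_0$ and weakly for $\rho$. By concavity of the backup, they hold strictly for $\rho'$:
$$\rho'(s,w)<\rho'(s,g)+\rho'(g,w)\quad(g\notin\{s,w\}),\qquad\rho'(s,w)<Q_{\rho'}((s,a),w).$$
Every $x$ has a possible successor other than $g$. Applying the backup to the triangle inequality therefore gives
$$Q_{\rho'}(x,w)-\rho'(g,w)<Q_{\rho'}(x,g)\qquad(w\ne g).\tag{9}$$

Define reference parameters $\psi^0(s)_{k,w}=\rho'(s,w)$ and $\phi^0(x)_{k,w}=Q_{\rho'}(x,w)$. As in Lemma 1, they represent $\rho'$ and $Q_{\rho'}$. They also have two strict properties.

- Every coordinate of $\psi^0(s)-\phi^0(s,a)$ is negative.
- In every block, $\phi^0(x)-\psi^0(g)$ has a positive maximum, attained only at $w=g$. This follows from (9).

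Choose $0<\delta\le\xi/12$ so that both properties hold within supremum distance $10\delta$ of $(\phi^0,\psi^0)$. Initialize anywhere in the open ball of radius $\delta$.

Inside the larger ball, $\mathcal L_{\mathcal I}$ is identically zero and
$$Q(x,g):=d(x,g)=\frac1K\sum_k\big(\phi(x)_{k,g}-\psi(g)_{k,g}\big).$$
The encoder $\psi$ enters this table only through an additive constant for each goal, and such constants do not affect (1). It receives no gradient from $\mathcal L_{\mathcal T}$ either, because that gradient is stopped. So $\psi$ is constant while the flow remains in the ball, and so is the target $Y=Q_d$.

The remaining equations are
$$\dot\phi(x)_{k,g}=\dot Q(x,g)=-\frac1K\Big[\frac{\partial\mathcal L_{\rm NCE}}{\partial Q(x,g)}+\zeta(t)\,\mu(x)\mu(g)\big(e^{Q(x,g)-Y(x,g)}-1\big)\Big].$$
The first term in brackets is a difference of two numbers in $[0,1]$, so its absolute value is at most one. Initially, both $Q$ and $Y$ are at distance less than $2\delta$ from $Q_{\rho'}$, so $\|Q-Y\|_\infty<4\delta$. Choose $\zeta_0$ with
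$$\zeta_0\,(1-e^{-4\delta})\min_{x,g}\mu(x)\mu(g)>1.$$
The vector field then points strictly inward on every face of the box $\|Q-Y\|_\infty\le4\delta$. Each entry of $Q$, and hence each coordinate of $\phi$, moves by at most $8\delta$. The parameters therefore stay within $9\delta$ of the reference point, and the equations above hold for all time.

Finally, $|d(s,g)-\rho'(s,g)|\le2\delta$ and $|Q-Q_{\rho'}|\le6\delta\le\xi/2$. Since $\|Q_{\rho'}-Q_\rho\|_\infty\le\|\rho'-\rho\|_\infty\le\xi/2$, both claimed bounds follow. ∎
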